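# An Uncertainty Principle for Time Reversal on the Circle, and the Limits of Gaussian Kernels for Schrödinger Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

A Schrödinger bridge has two drifts, one for each direction of time. Iterative proportional maximum likelihood (IPML) fits both with Gaussian processes, and its authors conjectured that the exponentiated quadratic (EQ) kernel is too smooth to let trajectories split. Our main result is an uncertainty principle for diffusions on the circle with $C^1$ drifts and a positive $C^1$ density. Unless the final marginal is a rotation of the initial one, the two drifts together have a Fourier tail of at least $m^{-O(m)}$ beyond every large frequency $m$. This is sharp up to the constant in the exponent. Consequently, at a fixed lengthscale, periodic EQ functions of polynomial norm approximate no such bridge at a polynomial rate, whatever the prior. We obtain the same conclusion in every dimension for the Brownian prior with a non-Gaussian marginal, and for trigonometric polynomial potentials on the torus with a non-equilibrium marginal. Finally, we give a splitting problem on the line where constant drift error requires an EQ norm of $\exp(c\gamma^{-1/4})$ at small volatility $\gamma$, while an exponential-kernel norm of $O(\gamma^{-3/2})$ suffices.

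## 1 Introduction

Populations observed at two times often differ in shape, for instance when one cluster of cells becomes two. The Schrödinger bridge problem interpolates between such observations using a prior diffusion. Vargas et al. (2021) solve it with IPML, which alternately regresses a forward and a backward drift on simulated trajectories using Gaussian processes (GPs).

Their consistency theorem requires the true drift to lie in the class being fitted, and they leave two related questions open. The first is a finite sample rate, for which they propose a conjectural bound. The second arises from their double well experiment, where trajectories split under the exponential kernel but not under the EQ kernel. They conjecture that the smoothness of the EQ function space is responsible.

It is well known that the EQ kernel approximates rough functions poorly. One might therefore expect fast rates once the prior and marginals are smooth enough. We show that this expectation fails, because IPML must represent a process *and its time reversal*. Our contributions, all for a fixed lengthscale where a kernel is involved, are:

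- **An uncertainty principle (Theorem 1).** On the circle, if the velocity and score are bounded and both extremely close to band-limited, the density can do little more than rotate.
- **A lower bound for any prior on the circle (Corollary 1).** For every $C^1$ bridge with positive density whose marginals are not rotations of each other, EQ functions of large norm $R$ have drift error at least $\exp(-C\sqrt{\ln R}\,\ln\ln R)$.
- **A lower bound in any dimension (Theorem 2).** The error is at least $\exp(-C\sqrt{\ln R})$ for the Brownian prior on $\mathbb R^d$, unless both marginals are Gaussian. The same holds for trigonometric polynomial potentials on the torus, unless both marginals are the equilibrium law.
- **A separation between the two kernels (Theorem 3)** on an explicit one-dimensional splitting problem.

Examples attain the first three bounds up to the constant in the exponent. A GP fit to polynomially bounded targets has polynomial norm, so the bounds on $R$ give sample size bounds at every iteration of IPML.

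## 2 Technical Background

### 2.1 Time Reversal of Diffusions

The state space is $\mathbb R^d$ or $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. The bridge $\mathbb Q^*$ minimises the KL divergence to the prior among path measures on $[0,1]$ with marginals $\pi_0$ and $\pi_1$. It solves
$$dX_t=b^+(X_t,t)\,dt+\sqrt\gamma\,dW_t .$$
Write $p_t$ for its density and $b^-=b^+-\gamma\nabla\ln p_t$ for its backward drift (Nelson 1967). The *velocity* and the *score* are
$$v=\tfrac12(b^++b^-),\qquad s=\nabla\ln p_t=\tfrac1\gamma(b^+-b^-),$$
and the Fokker–Planck equation becomes
$$\partial_tp+\nabla\cdot(vp)=0.\tag{1}$$

We use the drift error of Vargas et al., which by Girsanov's theorem is a KL divergence on path space:
$$\mathcal E^\pm(f)=\frac1{2\gamma}\int_0^1\!\!\int|f-b^\pm|^2\,p_t\,dx\,dt .$$

### 2.2 The Schrödinger System

Suppose the prior has drift $-\nabla U$, with $U=0$ giving Brownian motion. Let $K_t$ be the heat kernel of $\frac\gamma2\Delta-V$, where $V=\frac1{2\gamma}|\nabla U|^2-\frac12\Delta U$.

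A bridge *solves the Schrödinger system* if its endpoint law is $\alpha(dx)K_1(x,y)\beta(dy)$ for some $\sigma$-finite measures $\alpha,\beta$. This is the standard form of a bridge (Léonard 2014). With the potentials $\phi_t=K_{1-t}\beta$ and $\hat\phi_t=K_t\alpha$, we have for $0<t<1$
$$p_t=\phi_t\hat\phi_t,\qquad b^+=\gamma\nabla\ln\phi_t,\qquad b^-=-\gamma\nabla\ln\hat\phi_t.\tag{2}$$

### 2.3 Drift Estimation with Gaussian Processes

Fix a lengthscale $\sigma>0$. On $\mathbb R^d$ the EQ kernel is $\exp(-|x-x'|^2/2\sigma^2)$. On $\mathbb T^d$ we use its periodisation, normalised as $\sum_ke^{-\sigma^2|k|^2/2}e^{ik\cdot(x-x')}$. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS).

Let $\mathcal F_R$ consist of the measurable drifts with $\|f_j(\cdot,t)\|_{\mathcal H}\le R$ for every coordinate $j$ and time $t$. The best error available in this class is
$$\mathcal E_R=\inf_{f^\pm\in\mathcal F_R}\big(\mathcal E^+(f^+)+\mathcal E^-(f^-)\big).$$

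IPML simulates $N$ trajectories with step $\Delta t$, which gives $n=N/\Delta t$ regression pairs. It fits each coordinate by a GP with noise variance $\gamma/\Delta t$. We take the kernel to be EQ in both space and time.

**Observation 1.** *Suppose the GP mean function lies in $\mathcal F_{R_0}$, and every regression target differs from it by at most $Y$. Then the fitted drift lies in $\mathcal F_R$ with $R=R_0+Y\sqrt{N/\gamma}$.*

*Proof.* After subtracting the mean function, the fit minimises $\frac{\Delta t}{\gamma}\sum_{i=1}^n(Y_i-f(x_i,t_i))^2+\|f\|^2$. Comparison with $f=0$ gives $\|f\|^2\le NY^2/\gamma$. Restriction to a fixed time does not increase the norm. ∎

We call a family of fits *polynomially bounded* if $R_0$ is fixed and $Y\le n^\kappa$ for a fixed $\kappa$. Then $\ln R=O(\ln n)$. On the torus, the condition on $Y$ is automatic when increments are reduced modulo $2\pi$. On $\mathbb R^d$, it excludes only simulations with superpolynomially large increments.

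## 3 Methodology

We first state the uncertainty principle and then derive lower bounds for IPML. The longer proofs are in the appendix.

### 3.1 An Uncertainty Principle for Time Reversal

On $\mathbb T$, let $\Pi_m$ be the projection onto frequencies $|k|\le m$, and let $\|\cdot\|_2$ be the norm of $L^2(dx/2\pi)$. Define the *joint tail* and the *change of shape* by
$$\tau_m=\int_0^1\big(\|v_t-\Pi_mv_t\|_2+\|s_t-\Pi_ms_t\|_2\big)\,dt,\qquad \delta(p,q)=\min_\theta\|\ln q-\ln p(\cdot-\theta)\|_\infty .$$

**Theorem 1 (Uncertainty principle).** *There are absolute constants $m_0$ and $C$ with the following property. Let $p>0$ and $v$ be $C^1$ on $\mathbb T\times[0,1]$ and satisfy (1), with each $p_t$ a probability density. Suppose $|v|,|s|\le B$. Then for every integer $m\ge\max(m_0,B)$,*
$$\tau_m\le m^{-28m}\quad\Longrightarrow\quad\delta(p_0,p_1)\le\frac{C(1+B)}{\sqrt m}.$$
*In particular, if $p_1$ is not a rotation of $p_0$, then $\tau_m>m^{-28m}$ for all large $m$.*

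The proof is in Appendix B. Either field can be band-limited on its own, since we may prescribe $v$ and solve for $p$, or the reverse. The restriction applies to the pair.

The idea is to extend the flow of the truncated velocity to the complex plane. There it nearly preserves the metric $|e^\ell||dz|$, where $\ell$ is the truncated log-density. This prevents trajectories from escaping, even though their speed may be as large as $m^{O(m)}$. The flow is therefore conformal on a wide strip, and so it is nearly a rotation.

### 3.2 Arbitrary Priors on the Circle

**Corollary 1.** *Consider a bridge on $\mathbb T$, for any prior, whose density is positive and whose density and drifts are $C^1$ on $\mathbb T\times[0,1]$. If $\pi_1$ is not a rotation of $\pi_0$, then for all large $R$,*
$$\mathcal E_R\ge\exp\big(-85\,\sigma^{-1}\sqrt{\ln R}\,\ln\ln R\big).$$
*The threshold for $R$ depends only on $\sigma$, $\gamma$, $\delta(\pi_0,\pi_1)$ and a bound $B$ on $|v|$ and $|s|$.*

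*Proof.* Take $m=\lceil3\sqrt{\ln R}/\sigma\rceil$. Every $f\in\mathcal F_R$ satisfies $\|f_t-\Pi_mf_t\|_2\le Re^{-\sigma^2m^2/4}\le R^{-5/4}$. Also $p_t\ge e^{-\pi B}/2\pi$. Since $v$ and $s$ are linear combinations of $b^\pm$, Theorem 1 gives
$$m^{-28m}<\tau_m\le C_{B,\gamma}\big(\mathcal E_R^{1/2}+R^{-5/4}\big).$$
The term $R^{-5/4}$ is $o(m^{-28m})$, and $56\,m\ln m=(84+o(1))\,\sigma^{-1}\sqrt{\ln R}\,\ln\ln R$. ∎

Thus the EQ model is never well specified in both directions for these bridges. Even if the prior is designed to put $b^+$ in some $\mathcal F_R$, the drift $b^-$ lies in none.

### 3.3 Standard Priors in Any Dimension

**Theorem 2.** *Suppose the bridge solves the Schrödinger system and one of the following holds.*

*(a) The prior is Brownian motion on $\mathbb R^d$, and at least one marginal is not Gaussian. Here degenerate Gaussians count as Gaussian.*

*(b) The prior on $\mathbb T^d$ has drift $-\nabla U$ for a trigonometric polynomial $U$, and at least one marginal differs from the equilibrium law, which is proportional to $e^{-2U/\gamma}$.*

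*Then $\mathcal E_R\ge\exp(-C\sqrt{\ln R})$ for all $R\ge3$, where $C$ depends on the bridge and on $\sigma$.*

Appendix C proves this by showing that a potential must have a complex zero. Case (a) includes the unimodal-to-bimodal problem of Vargas et al.

### 3.4 Consequences for IPML

Consider polynomially bounded EQ fits. By Observation 1, a small total drift error $\varepsilon$ requires
$$n\ge\exp\Big(c\,\frac{\ln^2(1/\varepsilon)}{(\ln\ln(1/\varepsilon))^2}\Big)\ \text{ under Corollary 1},\qquad n\ge\exp\big(c\ln^2(1/\varepsilon)\big)\ \text{ under Theorem 2}.$$
These statements are deterministic. They hold for each individual problem, and for any initialisation and stopping rule.

In the non-expansive case, Conjecture 1 of Vargas et al. bounds the error after $i$ iterations by $\epsilon\,i+S/i$. Here $\epsilon$ is the error of one fit and $S$ is the optimal KL value. If $\epsilon$ were polynomially small in $n$, optimising over $i$ would give a polynomial rate. In our settings, the bound therefore cannot hold for both drifts with such an $\epsilon$.

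## 4 Related Methodology

**Approximation by Gaussian kernels.** Smale and Zhou (2003) and van der Vaart and van Zanten (2011) show that a fixed EQ kernel is slow on insufficiently smooth targets. Belkin (2018) derives limitations from the radius of the RKHS ball an algorithm can reach, and Observation 1 is this standard argument. Karvonen and Oates (2026) give a recent case against the kernel. Such results leave open whether a smooth enough bridge problem has drifts inside the RKHS. Theorem 1 excludes this on the circle, even when both drifts are entire. Lemma 3 below is a version of the classical principle that a complex singularity limits approximation. The additional content of Theorem 2 is that the singularity cannot be avoided.

**Estimating bridges and splitting modes.** Pooladian and Niles-Weed (2024) and Maeda, Yao and Nitanda (2025) obtain polynomial rates, under their own assumptions, for estimators built from Sinkhorn potentials. Those estimators are not confined to an EQ ball. Salmona et al. (2022) bound the Lipschitz constant that one map needs to produce separated modes. Our obstruction concerns a pair of drifts, and on the circle it applies to any change of shape.

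**Function theory.** The geometry of primitives of $e^\ell$ goes back to Nevanlinna (1932), and its flat metric is developed by Biswas and Pérez-Marco (2015). We borrow that viewpoint. Lemma 1 uses the radial projection of zeros from classical minimum modulus theorems (Boas 1954). Theorem 2(a) uses the zero-free argument behind Cramér's theorem. The extreme frequency argument for Theorem 2(b) resembles the one for Euler flows with finitely many modes (Elgindi, Hu and Šverák 2017). We know of no earlier form of Theorem 1.

## 5 Examples

### 5.1 Sharpness on the Circle

Let $p_t\propto\exp((1-t)\cos x+t\cos2x)$, which turns one mode into two, and set $v=-p_t^{-1}\int_0^x\partial_tp_t$. Then (1) holds and $s$ has degree at most two.

The velocity is periodic and entire, with $|v(x+iy,t)|\le\exp(Ce^{2|y|})$. Shifting the contour to $|y|=\frac12\ln|k|$ bounds its $k$-th Fourier coefficient by $e^{C|k|}|k|^{-|k|/2}$. Hence $\tau_m\le m^{-m/3}$ for large $m$.

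Take the diffusion with drifts $b^\pm=v\pm\gamma s/2$ as the prior, so that it is its own bridge. The truncations $\Pi_mb^\pm$ have norm at most $Ce^{\sigma^2m^2/4}$. Thus $\mathcal E_R\le\exp(-c\sqrt{\ln R}\,\ln\ln R)$ for large $R$. The rates in Theorem 1 and Corollary 1 are therefore sharp up to the constant in the exponent.

### 5.2 Sharpness on the Line

Take the Brownian prior with $\gamma=1$, $\alpha=\mathcal N(0,1)$ and $\beta=e^{-1}\cosh(y)\,dy$. Then $p_t$ is the equal mixture of $\mathcal N(\pm(1+t),1+t)$, and
$$b^+=\tanh x=\int_0^\infty\frac{\sin\xi x}{\sinh(\pi\xi/2)}\,d\xi,\qquad b^-=\frac{x}{1+t}.$$

Restrict the integral to $[e^{-\Lambda},\Lambda]$, and in $b^-$ replace $x$ by $2e^{2\Lambda}\int_0^{e^{-\Lambda}}\sin(\xi x)\,d\xi$. Both errors are at most $C(1+|x|^3)e^{-\Lambda}$.

The function $\int_0^\infty g(\xi)\sin(\xi x)\,d\xi$ has squared norm $C_\sigma\int g^2e^{\sigma^2\xi^2/2}d\xi$. Both approximations therefore have squared norm at most $Ce^{3\Lambda+\sigma^2\Lambda^2/2}$. Taking $\Lambda=\sqrt{\ln R}/\sigma$ gives $\mathcal E_R\le\exp(-c\sqrt{\ln R})$ for large $R$, which matches Theorem 2.

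### 5.3 Splitting at Small Volatility

Consider the process of Beneš (1981),
$$dX_t=\tanh(X_t/\gamma)\,dt+\sqrt\gamma\,dW_t,\qquad X_0\sim\mathcal N(0,1).$$
It has the form (2) with $\phi_t=e^{-t/2\gamma}\cosh(x/\gamma)$, so it is the bridge between its marginals for the Brownian prior. As $\gamma\to0$, it cuts the Gaussian at the origin and moves the halves apart.

**Theorem 3 (Kernel separation).** *There are $c,C,\gamma_0>0$, depending only on $\sigma$, such that the following hold for this bridge when $\gamma\le\gamma_0$.*

*(i) Every $f$ in the space-time EQ RKHS with $\mathcal E^+(f)\le1$ has norm at least $\exp(c\gamma^{-1/4})$.*

*(ii) Some $f$ in the RKHS of the exponential kernel $\exp(-|(x,t)-(x',t')|/\sigma)$ has $\mathcal E^+(f)\le\gamma$ and norm at most $C\gamma^{-3/2}$.*

The proof is in Appendix D. By the proof of Observation 1, a zero-mean EQ fit needs $NY^2\ge\gamma\exp(2c\gamma^{-1/4})$ to reach even unit error.

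## 6 Limitations and Opportunities

Our bounds concern drift error, and do not rule out matching the terminal marginal alone. They support the kernel conjecture of Vargas et al., but do not cover their non-periodic double well or explain the choice of a single pass. Theorem 3(ii) is an approximation result, and we do not prove convergence of IPML with the exponential kernel.

The fixed lengthscale and polynomial norm both matter. In ordinary regression, polynomial rates can be recovered by shrinking the lengthscale (van der Vaart and van Zanten 2009) or by exponentially small regularisation (Lin and Reimherr 2025).

We leave open whether Theorem 1 extends to $\mathbb T^d$. Its analogue for polynomials on $\mathbb R^2$ fails: the shear $(x,y)\mapsto(x,y+tx^2)$ deforms a Gaussian with polynomial velocity and score.

### Conclusion

On the circle, a regular diffusion that changes shape cannot have both drifts in an EQ ball. In the settings we treat, no additional smoothness assumption can turn the consistency of IPML into a polynomial rate for polynomially bounded fits with a fixed EQ kernel.

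# Appendix

## A Standard Facts Used Across Proofs

**(F1) Bieberbach's inequality.** If $g$ is holomorphic and injective on a domain $\Omega$, then $|g''/g'|\le4/\operatorname{dist}(\cdot,\partial\Omega)$.

**(F2) Chebyshev's extremal property.** Suppose a real polynomial of degree at most $D$ is bounded by $1$ on $[-1,1]$. For $x\ge0$, its modulus at $\pm(1+x)$ is at most $T_D(1+x)\le\exp(D\sqrt{2x})$.

**(F3) Growth of EQ functions.** Every $f\in\mathcal H$ is entire. On $\mathbb R^d$ it satisfies $|f(x+iy)|\le\|f\|_{\mathcal H}\,e^{|y|^2/\sigma^2}$. On $\mathbb T^d$ the same bound holds for $\|f(\cdot+iy)\|_2$. Both follow from the Fourier description of $\mathcal H$, by Cauchy–Schwarz and Parseval respectively.

## B Proof of the Uncertainty Principle

In this section $C$ denotes absolute constants, $m$ exceeds an absolute constant, and $\lambda=\ln m$. The *height* of $z$ is $|\operatorname{Im}z|$, and $S_h$ is the closed strip of points of height at most $h$.

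For a real trigonometric polynomial $\ell$, put $[\ell]_h=\sum_{k\ge1}|\hat\ell(k)|e^{kh}$. For $a,h\ge0$,
$$[\ell]_{h+a}\ge e^a[\ell]_h,\qquad|\ell-\hat\ell(0)|\le2[\ell]_h\ \text{ on }S_h.\tag{3}$$

### B.1 Two Lemmas on Trigonometric Polynomials

In both lemmas, $\ell$ is a real trigonometric polynomial of degree at most $2m$.

**Lemma 1.** *Let $h\ge\lambda$ and $c\in\mathbb C$. Suppose $|\ell-c|\le A$ on a curve from height at most $h$ to height at least $h+2\lambda$. Then $[\ell]_{h-1}\le CA$.*

*Proof.* After conjugating if necessary, the curve meets every line $\operatorname{Im}z=-y$ with $h\le y\le h+2\lambda$. Put $w=e^{iz}$, $r_1=e^h$ and
$$P(w)=\hat\ell(0)-c+\sum_{k\ge1}\hat\ell(k)w^k=a\prod_j(w-w_j).$$
For $|w|\ge1$, the negative frequencies of $\ell$ contribute at most $[\ell]_0$. So $\min_{|w|=r}|P|\le A':=A+[\ell]_0$ for all $r\in[r_1,m^2r_1]$.

The real polynomial $\tilde P(r)=|a|\prod_j(r-|w_j|)$ satisfies $|\tilde P(r)|\le\min_{|w|=r}|P|$. It is therefore bounded by $A'$ on that interval, and (F2) gives
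$$\max_{|w|=r_1}|P|\le|\tilde P(-r_1)|\le A'\,T_{2m}\Big(1+\frac4{m^2-1}\Big)\le CA'.$$

By Cauchy's estimate, $|\hat\ell(k)|e^{kh}\le CA'$ for $k\ge1$. Hence $[\ell]_{h-1}\le C(A+[\ell]_0)$. The last term is absorbed, since $[\ell]_0\le(e/m)[\ell]_{h-1}$ by (3). ∎

Define the *$\ell$-length* of a path as $\int|e^{\ell(\zeta)}||d\zeta|$. Let $\rho(z,h)$ be the infimum of the $\ell$-lengths of paths from $z$ to height $h$.

**Lemma 2.** *If $[\ell]_\lambda\ge1$ and $z\in S_{6\lambda}$, then*
$$(1-e^{-m^4})\,\rho(z,8\lambda+1)\le\rho(z,8\lambda)\le16\lambda\,|e^{\ell(z)}|.$$

*Proof.* Let $F'=e^\ell$ with $F(z)=0$, and let $X$ be the local inverse of $F$ with $X(0)=z$. Fix $h\ge8\lambda$. Let $r$ be the largest radius such that $X$ extends holomorphically to $\{|u|<r\}$ with values in the interior of $S_h$.

Since $F\circ X$ is the identity, $X$ is injective and $X'=e^{-\ell\circ X}$. The bound $|\operatorname{Im}X|<h$ gives $|X'(0)|\le2h/r$, so $r\le2h|e^{\ell(z)}|$.

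We claim that $r=\rho(z,h)$. As $\ell$ is bounded on $S_h$, the map $X$ is Lipschitz and extends to the closed disc. Some boundary point is mapped to height $h$, since otherwise local inverses of $F$ would continue $X$ to a larger disc. The image of the corresponding radius has $\ell$-length $r$. Conversely, a path from $z$ to height $h$ leaves $X(\{|u|<r'\})$ for each $r'<r$. Its image under $F$ then reaches modulus $r'$, so its $\ell$-length is at least $r'$. This proves the claim and the upper bound.

Now let $q=\rho(z,8\lambda)/\rho(z,8\lambda+1)<1$. Apply (F1) on the larger disc, and integrate along the radius of the smaller disc whose image reaches height $8\lambda$. This gives
$$|\ell-\ell(z)|\le4\ln\frac1{1-q}$$
on a curve from height at most $6\lambda$ to height $8\lambda$. By (3) and Lemma 1,
$$m^5/e\le[\ell]_{6\lambda-1}\le C\ln\frac1{1-q}.$$
Hence $1-q\le e^{-m^4}$. ∎

### B.2 Proof of Theorem 1

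**Step 1: Truncation.** Put $\ell_t=\Pi_{2m}\ln p_t$ and $u_t=\Pi_mv_t$. Primes denote spatial derivatives. Equation (1) reads $\partial_t\ln p+v'+vs=0$. Since $u\,\Pi_ms$ has degree at most $2m$, the residual $E=\partial_t\ell+u'+u\ell'$ equals
$$E=-\big(\Pi_{2m}(v-u)\big)'-\Pi_{2m}\big(vs-u\,\Pi_ms\big)+u\,(\Pi_{2m}-\Pi_m)s .$$
It has degree at most $3m$. Each of its Fourier coefficients is at most $2m+2B\le4m$ times the integrand of $\tau_m$.

A trigonometric polynomial of degree $D$ with coefficients at most $A$ is bounded by $(2D+1)Am^{9D}$ on $S_{9\lambda}$. Write $\eta(t)=\sup_{S_{9\lambda}}|E_t|$. Using $\tau_m\le m^{-28m}$ and $B\le m$, we obtain
$$\int_0^1\eta\,dt\le\frac1m,\qquad\text{and}\qquad|u_t|\le m^{10m},\quad|\ell_t'|\le m^{19m}\ \text{ on }S_{9\lambda}.\tag{4}$$

Let $\Phi_{a,t}$ be the complex flow of $\dot z=u_t(z)$ from time $a$ to time $t$, in either direction. On its domain it is holomorphic and injective. It preserves $\mathbb R$ and commutes with translation by $2\pi$.

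Along a trajectory, define $\ln\Phi'_{a,t}=\int_a^tu'$. The time derivative of $\ell_t\circ\Phi_{a,t}+\ln\Phi'_{a,t}$ is then $E$. So, as long as the trajectory stays in $S_{9\lambda}$,
$$\big|\ell_t(\Phi_{a,t}(z))+\ln\Phi_{a,t}'(z)-\ell_a(z)\big|\le\Big|\int_a^t\eta\Big|.\tag{5}$$
In particular, the flow carries $\ell_a$-lengths to $\ell_t$-lengths up to a factor $\exp|\int_a^t\eta|$.

In Steps 2–4, $I$ is a closed time interval on which $[\ell_t]_\lambda\ge1$. We choose $t_0\in I$ to minimise $[\ell_t]_\lambda$, and write $\rho_t$ for the distance associated with $\ell_t$.

**Step 2: A bound on stretching.** We claim that if $t\in I$ and the trajectory $z(\cdot)=\Phi_{t_0,\cdot}(z)$ stays in $S_{6\lambda}$ between $t_0$ and $t$, then
$$|\Phi_{t_0,t}'(z)|\le m^{20m}.\tag{6}$$

Divide the time from $t_0$ to $t$ into $m^{10m}$ equal steps. By (4), a point of $S_{8\lambda+1}$ moves by at most $1$ during one step, in either direction of time.

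Let $a,a'$ be consecutive times. Take a path in $S_{8\lambda+1}$ from $z(a')$ to height $8\lambda+1$, and transport it from time $a'$ to time $a$. The result starts at $z(a)$ and reaches height $8\lambda$. By (5) and Lemma 2,
$$\rho_a(z(a),8\lambda)\le e^{|\int_a^{a'}\eta|}\,\rho_{a'}(z(a'),8\lambda+1)\le\frac{e^{|\int_a^{a'}\eta|}}{1-e^{-m^4}}\,\rho_{a'}(z(a'),8\lambda).$$

Multiply these inequalities over all steps. Since $m^{10m}e^{-m^4}\to0$,
$$\rho_{t_0}(z,8\lambda)\le2\rho_t(z(t),8\lambda)\le32\lambda\,|e^{\ell_t(z(t))}|.$$

Every path from $z$ to height $8\lambda$ must leave the disc of radius $m^{-19m}$ about $z$. On that disc $|\ell_{t_0}-\ell_{t_0}(z)|\le1$ by (4). Hence
$$\rho_{t_0}(z,8\lambda)\ge e^{-1}m^{-19m}|e^{\ell_{t_0}(z)}|.$$
The last two displays and (5) give (6).

**Step 3: No escape.** We claim that every trajectory starting in $S_\lambda$ at time $t_0$ stays in $S_{6\lambda}$ throughout $I$.

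Suppose not. By periodicity and compactness, there is a first time $t$, on one side of $t_0$, at which one of these trajectories reaches height $6\lambda$. Let $z=x+iy\in S_\lambda$ be its starting point. The map $\Phi=\Phi_{t_0,t}$ is defined and injective on $S_\lambda$, and satisfies (6) there.

Put $z'=x+iy(1-m^{-21m})$. By (6), $|\Phi(z)-\Phi(z')|\le\lambda m^{-m}\le1$. So $\Gamma=\Phi([x,z'])$ is a curve from height $0$ to height at least $5\lambda$.

The point $z'$ is at distance at least $\lambda m^{-21m}$ from $\partial S_\lambda$. Integrating (F1) gives
$$|\ln\Phi'-\ln\Phi'(x)|\le4\ln m^{21m}=84m\lambda\quad\text{on }[x,z'].$$

Set $c=\hat\ell_{t_0}(0)-\ln\Phi'(x)$. By (3), (5) and the inequalities $1\le[\ell_{t_0}]_\lambda\le[\ell_t]_\lambda$,
$$|\ell_t-c|\le2[\ell_{t_0}]_\lambda+85m\lambda\le87m\lambda\,[\ell_t]_\lambda\quad\text{on }\Gamma.$$

Lemma 1 with $h=3\lambda$ now yields
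$$(m^2/e)\,[\ell_t]_\lambda\le[\ell_t]_{3\lambda-1}\le Cm\lambda\,[\ell_t]_\lambda .$$
This is false for large $m$, which proves the claim.

**Step 4: The flow is nearly a rotation.** By Step 3, $\Phi=\Phi_{t_0,t}$ is holomorphic and injective on $S_\lambda$ for each $t\in I$. By (F1), the periodic function $(\ln\Phi')'$ is bounded by $4$ on $S_{\lambda-1}$. Its mean is zero and its $k$-th Fourier coefficient is at most $4(e/m)^{|k|}$, so it is $O(1/m)$ on $\mathbb R$.

Since $\Phi'$ has mean one on $\mathbb R$, we get $\ln\Phi'=O(1/m)$ and $\Phi(x)=x+\theta+O(1/m)$ there. Moreover, $\ln p_t$ is $B$-Lipschitz, and by Cauchy–Schwarz,
$$\|\ln p_t-\ell_t\|_\infty\le B\Big(\sum_{|k|>2m}k^{-2}\Big)^{1/2}\le\frac B{\sqrt m}.\tag{7}$$
Together with (5), these bounds give $\delta(p_{t_0},p_t)\le C(1+B)/\sqrt m$. By the triangle inequality, a bound of the same form holds between any two times of $I$.

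**Step 5: Nearly uniform times.** If $[\ell_t]_\lambda>1$ for all $t$, take $I=[0,1]$ and we are done.

Otherwise, let $t_-$ and $t_+$ be the first and last times with $[\ell_t]_\lambda\le1$. At these times $[\ell_t]_0\le1/m$. By (3) and (7), $p_{t_-}$ and $p_{t_+}$ are within $C(1+B)/\sqrt m$ of the uniform density in $\delta$. Apply Step 4 to each of $[0,t_-]$ and $[t_+,1]$ that has positive length. The triangle inequality completes the proof. ∎

## C Proof of Theorem 2

### C.1 The Potentials Have Complex Zeros

We show that the potentials are entire, and that the set $Z$ of times $t\in(0,1)$ at which $\phi_t$ or $\hat\phi_t$ vanishes somewhere in $\mathbb C^d$ is not a null set.

**Case (a).** Fix $t$ and choose $0<t'<t$. Since $\int\phi_{t'}\hat\phi_{t'}=1$ and $\hat\phi_{t'}>0$, the function $\phi_{t'}$ is finite somewhere. The measure $\nu=e^{-|y|^2/(2\gamma(1-t))}\beta$ therefore satisfies $\int e^{c|y|^2}d\nu<\infty$ for some $c>0$.

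Up to a Gaussian factor and a scaling, $\phi_t$ is the Laplace transform of $\nu$. So it is entire, with $|\phi_t(z)|\le Ce^{C|z|^2}$.

If $\phi_t$ has no zero, the Borel–Carathéodory inequality shows that $\ln\phi_t$ is a polynomial of degree at most two. Then $\nu$ is a multiple of a Gaussian measure. Thus $\beta$ is the exponential of a quadratic times Lebesgue measure on an affine subspace.

The same argument applies to $\hat\phi_t$ and $\alpha$. If neither potential vanished, the endpoint law would be Gaussian, contrary to the hypothesis. So $Z=(0,1)$.

**Case (b).** Let $J\ge1$ bound the norms of the frequencies of $V$. Put $r=1-t$ and lift $\beta$ periodically to $\mathbb R^d$. The Feynman–Kac formula gives
$$\phi_t(x)=\int_{\mathbb R^d}\mathcal N(x;y,\gamma rI)\;\mathbb E\exp\Big(-\int_0^rV\big(x+\tfrac ar(y-x)+\mathsf B_a\big)\,da\Big)\,\beta(dy),$$
where $\mathsf B$ is a Brownian bridge of volatility $\gamma$ from $0$ to $0$. Hence $\phi_t$ is entire, with $|\phi_t(x+iy)|\le\exp(C_te^{J|y|})$.

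Suppose $\phi_t$ has no zero. Then $\psi_t=\ln\phi_t$ is entire, periodic and real on $\mathbb R^d$. The function $x\mapsto C_te^{J|y|}-\operatorname{Re}\psi_t(x+iy)$ is nonnegative, so its Fourier coefficients are bounded by its mean. For $k\ne0$ this says
$$|\hat\psi_t(k)|\cosh(k\cdot y)\le C_te^{J|y|}-\hat\psi_t(0).$$
Letting $y\to\infty$ in the direction of $k$ gives $\hat\psi_t(k)=0$ for $|k|>J$.

Now suppose $Z$ is null. By continuity, these coefficients vanish for all $t\in(0,1)$. The remaining coefficients are real analytic in $t$, because the heat semigroup is analytic.

We have $\partial_t\psi+\frac\gamma2(\Delta\psi+|\nabla\psi|^2)=V$. So $w=\partial_t\psi$ solves
$$\partial_tw+\tfrac\gamma2\Delta w+\gamma\nabla\psi\cdot\nabla w=0.\tag{8}$$
Let $\Sigma_w\subseteq\Sigma_\psi$ be the finite sets of nonzero frequencies whose coefficients in $w$ and $\psi$ are not identically zero in $t$.

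Suppose $\Sigma_w$ is nonempty, and pick $k\in\Sigma_w$ of largest norm. Order $\mathbb Z^d$ by inner product with $k$, breaking ties lexicographically. This order respects addition, and $k$ is the largest element of $\Sigma_w$. Let $k'$ be the largest element of $\Sigma_\psi$, so that $k\cdot k'\ge|k|^2>0$.

Since $|k+k'|>|k|$, the frequency $k+k'$ is absent from the first two terms of (8). Its coefficient in the third term is $-\gamma(k\cdot k')\hat\psi_t(k')\hat w_t(k)$. By analyticity this is not identically zero, a contradiction.

Therefore $\phi_t$ is a fixed positive function times a function of $t$. That fixed function is a positive eigenfunction of $\frac\gamma2\Delta-V$, hence a multiple of the ground state $e^{-U/\gamma}$. The same holds for $\hat\phi_t$. So $p_t\propto e^{-2U/\gamma}$ on $(0,1)$, and by weak continuity both marginals are the equilibrium law. This contradicts the hypothesis, so $Z$ is not null.

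### C.2 A Zero Limits Approximation

**Lemma 3.** *In either case, suppose $\phi_t$ has a complex zero. Then there is $C_t$ such that, for all $R\ge3$ and $f\in\mathcal F_R$,*
$$\varepsilon^2:=\int|f(x,t)-b^+(x,t)|^2p_t(x)\,dx\ge\exp(-C_t\sqrt{\ln R}).$$
*The same holds for $\hat\phi_t$ and $b^-$.*

*Proof.* We suppress $t$ and may assume $\varepsilon\le1$. Constants do not depend on $f$ or $R$.

Let $\phi(z_0)=0$, and let $\mu$ be a multi-index of least order with $\partial^\mu\phi(z_0)\ne0$. Write $\mu=\mu'+e_j$ and $h=1+|\operatorname{Im}z_0|$.

On the torus put $\omega=1$. On $\mathbb R^d$ put $\omega(z)=\exp(-A\sum_iz_i^2)$. Both potentials are Gaussian convolutions, so they are at least $ce^{-C|x|^2}$ on $\mathbb R^d$. With the growth bound from C.1, we can choose $A$ so that in both cases:

- $\omega^2\le Cp$ at real points;
- $\omega b_j^+\in L^2$;
- $\omega\phi$ and $\omega\partial_j\phi$ are bounded on each tube $\{|\operatorname{Im}z|\le a\}$.

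Write $M_g(y)=\|g(\cdot+iy)\|_{L^2}$. For the functions below, Plancherel's theorem expresses $M_g(y)^2$ as an integral or sum of $|\hat g(\xi)|^2e^{-2\xi\cdot y}$. Hölder's inequality then gives
$$M_g(y)\le M_g(0)^{1-\theta}M_g(y/\theta)^\theta,\qquad0<\theta\le1.\tag{9}$$

We have $M_{\omega f_j}(0)\le C$ because $\varepsilon\le1$, and $M_{\omega f_j}(y)\le CRe^{C|y|^2}$ by (F3). Taking $\theta=(\ln R)^{-1/2}$ in (9) gives
$$M_{\omega f_j}(y)\le\exp(C\sqrt{\ln R})\quad\text{for }|y|\le2h.$$

Consider the entire function $G=\omega^2(\gamma\partial_j\phi-f_j\phi)$. At real points it equals $\omega^2\phi\,(b_j^+-f_j)$, so $M_G(0)\le C\varepsilon$. Also $M_G(y)\le\exp(C\sqrt{\ln R})$ for $|y|\le2h$. By (9) with $\theta=\frac12$,
$$M_G(y)^2\le\varepsilon\exp(C\sqrt{\ln R})\quad\text{for }|y|\le h.$$

On the other hand, $f_j\phi$ vanishes at $z_0$ to order at least $|\mu|$, and $\partial_j\phi$ vanishes to order $|\mu'|$. Therefore
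$$\partial^{\mu'}G(z_0)=\gamma\,\omega(z_0)^2\,\partial^\mu\phi(z_0),$$
a nonzero number that does not depend on $f$. By Cauchy's estimate and the mean value inequality, its squared modulus is at most
$$C\int_{|z-z_0|\le1}|G|^2\le C\sup_{|y|\le h}M_G(y)^2 .$$
Hence $\varepsilon\ge\exp(-C\sqrt{\ln R})$. The backward case differs only by a sign. ∎

Since $Z$ is not null, there is an integer $L$ for which $\{t\in Z:C_t\le L\}$ has positive outer measure. On that set, the sum of the forward and backward squared errors is at least $\exp(-L\sqrt{\ln R})$. Integrating in time proves Theorem 2. ∎

## D Proof of Theorem 3

Assume $\gamma\le1$. Given $X_0=x$, the law of $X_t$ is the mixture of $\mathcal N(x\pm t,\gamma t)$ with weights $\frac12(1\pm\tanh(x/\gamma))$. For $\xi\in[0,1]$, keep only the $+$ component and the starting points $x\in[\xi,\xi+1]$. Together with symmetry, this gives an absolute constant $c>0$ with
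$$p_t(\pm(t+\xi))\ge c\qquad\text{for }\xi,t\in[0,1].\tag{10}$$

**(i)** Let $R=\max(\|f\|,3)$ and $g_\pm(\xi,t)=f(\pm(t+\xi),t)\mp1$. Since $g_-(0,0)-g_+(0,0)=2$, one of these functions, say $g$, has $|g(0,0)|\ge1$.

By (F3) in two variables, $|g|\le CR$ on the complex polydisc of radius $2$. Let $P$ be the Taylor polynomial of $g$ at the origin, of degree less than $D$ in each variable. Then $P(0,0)=g(0,0)$, and $|g-P|\le CR\,2^{-D}$ on $[0,1]^2$.

The orthonormal Legendre polynomial of degree $i$ on $[0,1]$ has squared value $2i+1$ at $0$, and $\sum_{i<D}(2i+1)=D^2$. By Cauchy–Schwarz, $|P(0,0)|\le D^2\|P\|_{L^2([0,1]^2)}$. Choosing $D=\lceil C'\ln R\rceil$ with $C'$ large enough gives
$$\|g\|_{L^2([0,1]^2)}\ge\frac1{2D^2}.$$

The function $1-\tanh((t+\xi)/\gamma)$ is at most $2e^{-2(t+\xi)/\gamma}$, so its $L^2$ norm on the square is at most $\gamma/2$. By (10) and $\mathcal E^+(f)\le1$,
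$$\frac1{2D^2}\le\frac\gamma2+C\sqrt{\gamma\,\mathcal E^+(f)}\le C\sqrt\gamma .$$
Thus $\ln R\ge c\gamma^{-1/4}$. For small $\gamma$ this forces $R=\|f\|$, which proves (i).

**(ii)** The exponential kernel on $\mathbb R^2$ has spectral density comparable to $(1+|\xi|^2)^{-3/2}$. Its RKHS norm is therefore at most a constant times the Sobolev $H^2$ norm.

Let $\chi:\mathbb R\to[0,1]$ be smooth and compactly supported, with $\chi=1$ on $[-1,1]$. Set
$$f(x,t)=\tanh(x/\gamma)\,\chi(\gamma x/3)\,\chi(t).$$
Direct differentiation gives $\|f\|_{H^2}^2\le C\gamma^{-3}$. Since $\mathbb EX_t^2\le9$, Markov's inequality gives
$$\mathcal E^+(f)\le\frac1{2\gamma}\sup_t\mathbb P(|X_t|>3/\gamma)\le\frac\gamma2 .\qquad∎$$
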